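# A Short Proof that SALSA Beats 1/2 on Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Summarizing a large data stream often amounts to maximizing a monotone submodular function under a cardinality constraint, in one pass and with little memory. Norouzi-Fard et al. (2018) showed that their algorithm SALSA has an approximation ratio above $1/2$ when the elements arrive in random order. Their analysis combines five procedures, and it separates dense from non-dense instances and small from large cardinality bounds. Are these distinctions needed? We show that they are not. Our proof uses two of the five procedures, treats all cardinality bounds at once, and needs no tail bounds or conditioning. Its key step is to swap two positions of the stream. The same step gives a $0.51$-approximation by a single thresholding procedure.

## 1 Introduction

When data arrives too quickly to be stored, a summary has to be chosen on the fly. A standard model for this task asks for at most $k$ elements of a stream that maximize a monotone submodular function $f$. With repeated access to the data, GREEDY achieves the ratio $1-1/e$ (Nemhauser et al., 1978). In one pass, SIEVE-STREAMING achieves $1/2-\varepsilon$ (Badanidiyuru et al., 2014).

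Norouzi-Fard et al. (2018) proved that, in adversarial order, no low-memory algorithm that queries only feasible sets can beat $1/2$ by a constant. Their main result is that random order removes this barrier.

**Theorem 1.1 (Main Theorem; Norouzi-Fard et al., 2018).** *For some absolute constant $\alpha>1/2$, the following holds for every $f$ and every $k$. If the elements arrive in uniformly random order, then the output of SALSA has expected value at least $\alpha\cdot\mathrm{OPT}$. Whatever the length of the stream, the algorithm needs $O(k\log k)$ memory and $O(\log k)$ evaluations of $f$ per element.*

The original proof has four cases. One covers $k<2\cdot10^8$, and another covers instances in which a small set carries almost half of the optimum value. The last two depend on how likely a prefix of the stream is to yield a valuable solution. Each case has its own procedure and its own probabilistic argument, and a fifth procedure serves as a fallback.

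We replace the four arguments by one exchange inequality (Lemma 4.2). It shows that the HIGH-LOW THRESHOLD procedure and the fallback already suffice.

With the parameters of the original analysis we obtain $\alpha=1/2+3\cdot10^{-20}$ for all $k$. The original proof gains $8\cdot10^{-14}$ over $1/2$ for large $k$, and $\Theta(1/k!)$ for small $k$. After retuning the parameters, our proof gives $\alpha=0.5001$ for all $k$. A small change to the procedure gives more.

**Theorem 1.2.** *ADAPTIVE HIGH-LOW (Section 5) is a $0.51$-approximation in expectation on random-order streams, within the resource bounds of Theorem 1.1.*

**Related work.** Other algorithms now achieve better ratios. Agrawal et al. (2019) obtain $1-1/e-\varepsilon-O(1/k)$ with $O_\varepsilon(k)$ memory, and Shadravan (2020) improves the dependence on $\varepsilon$. Liu et al. (2021) simplify this approach. They obtain $1-1/e-\varepsilon-o(1)$ as $k\to\infty$, with $O(k/\varepsilon)$ memory and $O(\sqrt{k\log k}/\varepsilon)$ evaluations per element. Their method cuts the stream into random windows and reinserts earlier elements. Its analysis controls the positions of optimal elements conditioned on the history, and then applies a concentration bound.

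Related models have also been studied. Garg et al. (2020) obtain $0.55$ under adversarial injections, with memory exponential in $k$. Buchbinder et al. (2026) beat $1/2$ for matroids of rank $k$ with $O(k\log^2k)$ memory, by combining a filtering algorithm with a boosting algorithm. Abdi et al. (2026) obtain $1-1/e-O(\log(k+1)/\sqrt k)$ in the secretary model with linearly many queries. For online submodular welfare in random order, Buchbinder et al. (2020) simplified the proof that greedy beats $1/2$.

Several of our ingredients are borrowed, although we prove all that we need for Theorem 1.1. The split into full and non-full solutions and the guessing of OPT are due to Badanidiyuru et al. (2014). HIGH-LOW THRESHOLD is due to Norouzi-Fard et al., and Lemma 4.1 slightly refines their deterministic estimates for it. Writing value as price plus surplus is standard for posted prices (e.g., Feldman et al., 2015). Our swap is in the spirit of the sampling lemma of Gärtner and Welzl (2001) and the sample-and-prune method of Kumar et al. (2015). What we add is a version of the swap that is weighted by the number of rejected optimal elements.

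## 2 Preliminaries

Let $V$ be a ground set of $n$ elements, and let $f:2^V\to\mathbb R_+$ satisfy $f(\emptyset)=0$. Write $f(e|A)=f(A\cup\{e\})-f(A)$ and $x^+=\max(x,0)$. We assume that $f$ is *monotone* and *submodular*: $f(e|A)\ge f(e|B)\ge0$ for all $e$ and all $A\subseteq B$.

**The cardinality constraint.** Fix $k\ge1$ and a set $\mathcal O$ of maximum value among the sets of size at most $k$. Let $\mathrm{OPT}=f(\mathcal O)$, which we may assume is positive. For every $A\subseteq V$,

$$\mathrm{OPT}\le f(A\cup\mathcal O)\le f(A)+\sum_{o\in\mathcal O}f(o|A).\tag{1}$$

**The stream.** The stream $e_1,\dots,e_n$ is a uniformly random ordering of $V$. As in the original paper, $n$ is known, $f$ is given by a value oracle, and an element or a number takes one unit of memory. In resource bounds, $\log k$ means $\log(k+1)$.

## 3 Overview of SALSA and the Proof

SALSA runs a constant number of thresholding procedures in parallel and outputs the best set found. The thresholds are scaled by an estimate $v$ with $v\le\mathrm{OPT}\le(1+\gamma)v$, where $\gamma>0$ is a small constant. Appendix A shows how to obtain $v$. Until then we rescale $f$ so that $v=1$, and thus

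$$1\le\mathrm{OPT}\le1+\gamma .$$

The two procedures that we use are instances of Algorithm 1.

> **Algorithm 1.** HIGH-LOW THRESHOLD$(a,b,m)$
>
> 1. Start with $S=\emptyset$.
> 2. For $i=1,\dots,m$: add $e_i$ to $S$ if $|S|<k$ and $f(e_i|S)\ge a/k$.
> 3. For $i=m+1,\dots,n$: add $e_i$ to $S$ if $|S|<k$ and $f(e_i|S)\ge b/k$.
> 4. Return $S$.

The first has constants $0<b<1/2<a<1$ and $m=\lfloor\beta n\rfloor$ for a constant $\beta\in(0,1)$. The second is the fallback SIEVE, with $a=b=1/2$, which Norouzi-Fard et al. include in their Appendix A.4. We run both for every $k$. The remaining procedures (DENSE, FIXED THRESHOLD and the one for small $k$) can only improve the output, so they may be kept or dropped.

To see the idea, regard a threshold as a price per element. Define the *surplus* of a set $A$ at price $\tau/k$ by

$$z_\tau(A)=f(A)-\tau|A|/k .$$

If Algorithm 1 ends with $k$ elements, it beats $1/2$ provided that its surplus at the low price is large. If it ends with fewer, it beats $1/2$ provided that the high threshold rejected few optimal elements. We need both conditions to hold in the same run.

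Suppose that the first phase collects little value. Then some later elements are still worth more than the high price. If we swap one of them into the first phase, it is selected and contributes surplus. Because it is selected, it is not among the rejected optimal elements. One swap therefore controls both quantities.

## 4 Analysis of the Algorithm

Consider Algorithm 1 with $1/2\le a\le1$ and $0\le b\le a$, and let $S$ be its output. Let $L=\{e_1,\dots,e_m\}$, let $T=S\cap L$ be the set selected in the first phase, and put

$$M=|\mathcal O\cap L|,\qquad N=|(\mathcal O\cap L)\setminus T| .$$

Then $N\le M$ and $\mathbb E[M]\le km/n$. No insertion decreases $z_b$, so $z_b(S)\ge z_b(T)\ge0$.

### 4.1 A bound for every order

**Lemma 4.1.** *If $|S|=k$, then $f(S)=b+z_b(S)$. If $|S|<k$, then $f(S)\ge1-b-(a-b)N/k$. In particular, SIEVE always returns a set of value at least $1/2$.*

*Proof.* The first claim is the definition of $z_b$. If $|S|<k$, then every element outside $S$ failed its threshold test. By submodularity, $f(o|S)\le a/k$ for the $N$ optimal elements rejected in the first phase, and $f(o|S)\le b/k$ for all other $o\in\mathcal O$. Now apply (1). For SIEVE, take $a=b=1/2$. ∎

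### 4.2 Swapping two positions

The next lemma concerns only the first phase.

**Lemma 4.2.** *Let $0\le\lambda\le m/n$, and let $\varphi:\{0,\dots,k\}\to\mathbb R_+$ be non-increasing. Then*

$$\mathbb E\big[z_{(1-\lambda)a}(T)\,\varphi(N)\big]\ \ge\ \lambda(1-a)\,\mathbb E[\varphi(M)] .$$

*Proof.* For $i\le m$, let $g_i$ be the marginal gain of $e_i$ on arrival minus $a/k$ if $e_i$ is selected, and let $g_i=0$ otherwise. For $j>m$, let $h_j=(f(e_j|T)-a/k)^+$ if $|T|<k$, and let $h_j=0$ otherwise. All these numbers are non-negative, and $\sum_i g_i=z_a(T)$.

With $H=\sum_j h_j$, we have

$$f(T)+H\ge1-a.\tag{2}$$

Indeed, if $|T|=k$, then $f(T)\ge a\ge1-a$. Otherwise $f(e|T)\le a/k$ for $e\in L$ and $f(e_j|T)\le a/k+h_j$ for $j>m$, so (2) follows from (1).

Fix $i\le m<j$. For an order $\pi$, let $\pi'$ be $\pi$ with positions $i$ and $j$ swapped. We claim that

$$g_i(\pi')\,\varphi(N(\pi'))\ \ge\ h_j(\pi)\,\varphi(M(\pi)).\tag{3}$$

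We may assume that $h_j(\pi)>0$, so $|T(\pi)|<k$. The two runs agree before position $i$, and at that point they hold a subset of $T(\pi)$. By submodularity, the run on $\pi'$ selects the element that was moved to position $i$, and $g_i(\pi')\ge h_j(\pi)$. That element is the only one in $L(\pi')\setminus L(\pi)$. Hence every element rejected in the first phase of $\pi'$ lies in $L(\pi)$, and $N(\pi')\le M(\pi)$. This proves (3).

If $\pi$ is uniformly random, then so is $\pi'$. Taking expectations in (3) and summing over all $i\le m<j$ gives

$$(n-m)\,\mathbb E[z_a(T)\varphi(N)]\ \ge\ m\,\mathbb E[H\varphi(M)].$$

Since $\lambda\le m/n$, it follows that $(1-\lambda)\,\mathbb E[z_a(T)\varphi(N)]\ge\lambda\,\mathbb E[H\varphi(M)]$. Finally, $z_{(1-\lambda)a}(T)=\lambda f(T)+(1-\lambda)z_a(T)$ and $\varphi(N)\ge\varphi(M)$. Therefore

$$\mathbb E\big[z_{(1-\lambda)a}(T)\,\varphi(N)\big]\ \ge\ \lambda\,\mathbb E\big[(f(T)+H)\,\varphi(M)\big],$$

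and (2) completes the proof. ∎

### 4.3 Proof of the main theorem

*Proof of Theorem 1.1.* Let $\delta=1/2-b$ and $\lambda=\min\{\beta/2,\ 1-b/a\}$, and take $\gamma\le\delta$. For the run of HIGH-LOW THRESHOLD, put

$$Z=z_b(S),\qquad \varphi(t)=\big(\delta-(a-b)t/k\big)^+ .$$

Write the value of SALSA's output as $1/2+G$. Because of SIEVE, $G\ge0$. Lemma 4.1 then gives $G\ge(Z-\delta)^+$ if $|S|=k$, and $G\ge\varphi(N)$ if $|S|<k$. Both lower bounds lie in $[0,1]$, since $Z\le\mathrm{OPT}\le1+\delta$ and $\varphi\le\delta$. So in either case $G$ is at least their product, and

$$G\ \ge\ Z\varphi(N)-\delta^2.\tag{4}$$

Next we show that

$$\mathbb E[Z\varphi(N)]\ \ge\ \lambda(1-a)\big(\delta-(a-b)\beta\big).\tag{5}$$

If $m=\lfloor\beta n\rfloor\ge1$, then $m/n\ge\beta/2\ge\lambda$, so Lemma 4.2 applies. It yields (5), because $Z\ge z_b(T)\ge z_{(1-\lambda)a}(T)$ and $\mathbb E[\varphi(M)]\ge\delta-(a-b)\beta$.

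If $m=0$, then $n<1/\beta$, $\varphi(N)=\delta$ and $Z\ge(f(\{e_1\})-b/k)^+$. Hence $\mathbb E[Z]\ge\frac1n\sum_{o\in\mathcal O}(f(\{o\})-b/k)\ge\beta(1-b)\ge\lambda(1-a)$, which again yields (5).

By (4) and (5), SALSA has approximation ratio at least $(1/2+\Delta)/(1+\gamma)$, where

$$\Delta=\lambda(1-a)\big(\delta-(a-b)\beta\big)-\delta^2 .$$

The original analysis uses $a=1/2+5\cdot10^{-9}$, $b=1/2-1.5\cdot10^{-11}$ and $\beta=10^{-3}$. For these values $\lambda>10^{-8}$, and

$$\Delta>10^{-8}\cdot0.49\cdot9.9\cdot10^{-12}-2.25\cdot10^{-22}>4\cdot10^{-20}.$$

With $\gamma=10^{-20}$ we can take $\alpha=1/2+3\cdot10^{-20}$. The resource bounds are shown in Appendix A. ∎

The parameters $a=0.52$, $b=0.48$ and $\beta=0.15$ give $\lambda=0.075$ and $\Delta=0.036\cdot0.014-0.0004=0.000104$. With $\gamma=10^{-6}$, this yields $\alpha=0.5001$.

## 5 ADAPTIVE HIGH-LOW Algorithm

If the low threshold is chosen after the first phase, the fallback is no longer needed.

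> **Algorithm 2.** ADAPTIVE HIGH-LOW
>
> 1. Run the first phase of Algorithm 1 with $a=3/5$ and $m=\lceil n/6\rceil$, obtaining $T$.
> 2. Let $Y=z_{1/2}(T)$. Run the second phase with $b=(1-Y)/2$ and return $S$.

A stream with $n<200$ is instead stored and solved exactly, at constant cost.

*Proof of Theorem 1.2.* Assume $n\ge200$, so that $q=m/n$ satisfies $1/6\le q\le1/6+1/200$. Note that $Y\ge0$, so $b\le1/2$. For every order,

$$f(S)\ \ge\ \frac12+\frac Y2\Big(1-\frac Nk\Big)-\frac{N}{10k}.\tag{6}$$

Indeed, if $Y\ge1$, then $f(S)\ge Y\ge(1+Y)/2$. Otherwise $b>0$ and Lemma 4.1 applies. For $|S|=k$ it gives $f(S)\ge b+z_b(T)\ge b+Y=(1+Y)/2$, and for $|S|<k$ it gives exactly (6).

Apply Lemma 4.2 with $\lambda=1/6$ and $\varphi(t)=1-t/k$. Since $(1-\lambda)a=1/2$, we get $\mathbb E[Y(1-N/k)]\ge(1-q)/15$. Also $\mathbb E[N/k]\le q$. Therefore

$$\mathbb E[f(S)]\ \ge\ \frac12+\frac{1-q}{30}-\frac q{10}\ \ge\ \frac{23}{45}-\frac1{1500}\ >\ 0.5104 .$$

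With $\gamma=10^{-4}$, this exceeds $0.51\cdot\mathrm{OPT}$. Appendix A gives the resource bounds. ∎

## 6 Conclusion

One swap of two stream positions shows that a high threshold followed by a low one, backed up by SIEVE, beats $1/2$ in random order. The argument does not depend on the size of $k$ or on how value is spread over the optimal elements. We have not optimized the constants, and we do not know the best ratio attainable with two thresholds.

## A Running Without Knowledge of OPT

We use the guessing scheme of Badanidiyuru et al. (2014), as SALSA does. Here $f$ is not rescaled. Given an estimate $v$, each of the five procedures of SALSA, and also Algorithm 2, has two properties:

- It stores at most $k$ elements and $O(1)$ numbers, and it makes at most one evaluation per arrival.
- While its set is empty, its threshold is at least $v/(10k)$.

When $e_i$ arrives, first update $\mu_i=\max_{j\le i}f(\{e_j\})$. Keep one copy of the procedures for each integer power $v$ of $1+\gamma$ with

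$$\frac{\mu_i}{1+\gamma}\le v\le10k\mu_i ,$$

and discard all other copies. A new copy starts with empty sets and uses the global position $i$. Then pass $e_i$ to every copy. At the end, output the best set held by any copy.

Since $\gamma$ is a constant, there are $O(\log k)$ copies at any time. This gives $O(k\log k)$ memory and $O(\log k)$ evaluations per element, in the worst case.

Let $v^*$ be the power of $1+\gamma$ with $v^*\le\mathrm{OPT}<(1+\gamma)v^*$. It does not depend on the order. Its copy is created at some point, because $v^*\le\mathrm{OPT}\le k\mu_n$. The copy is never discarded, because $\mu_i$ is non-decreasing and $\mu_i\le\mathrm{OPT}<(1+\gamma)v^*$.

Every element that arrives before this copy is created has value less than $v^*/(10k)$, so a copy running from the start would have rejected it. Hence, for every order, the copy for $v^*$ ends with the same sets as a run that was given $v^*$ in advance. That is the run analyzed in Sections 4 and 5. ∎
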